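# The Price of Memoryless Feedback for Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least quadratic cost that a time-varying state feedback $u_t=\pi_t(x_t)$ can attain when the plant parameter is drawn once and never observed. We consider fully actuated plants in dimension $n$ with an unknown state matrix of norm at most $a$. Under additive noise, one periodic memoryless controller has cost per step $a^{O(n^2)}$, because it can store a model in the plant state. Multiplicative noise of any small fixed size changes the answer. In fixed dimension, the optimal cost becomes $\exp(\Theta(a^{n^2}))$, and with $S$ internal memory states it is $\exp(\Theta(\ln a+a^{n^2}/S))$. For every fixed $a>1$, the memoryless cost is doubly exponential in $n^2$, even when the multiplicative noise is exponentially small in $n$. The lower bounds cover all measurable controllers.

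## I. Introduction

Luo, Pu, Manton, and Zhu [1] learn a distribution over a library of nonlinear controllers and certify its expected cost on a population of plants. Their parameter is hidden and constant along a trajectory, so the past is informative. Their controllers, however, see only the time and the current state. We ask how well the best possible library of such controllers can perform.

Adaptation with unrestricted memory is well studied. Its cost can be exponential in the dimension [2], and a gain $(an)^{O(n)}$ is attainable for fully actuated plants, even with small state-proportional perturbations [3]. For scalar plants with unit disturbances, the optimal peak is exactly $1+a$ [4].

Existing results on the role of memory mainly concern stabilizability. Static feedback cannot stabilize every compact family of stabilizable linear plants [5], although memory is unnecessary under arbitrary switching [6]. Linear memory enlarges the families that can be simultaneously stabilized [7], [8]. The closest work is that of Ho-Mock-Qai and Dayawansa [9], who stabilize any finite family of stabilizable linear plants by time-varying nonlinear state feedback. Their idea of placing candidate feedbacks on shrinking nested shells leads to overshoot bounds exponential in the number of candidates. Here about $a^{n^2}$ candidates are needed. To our knowledge, neither a polynomial memoryless construction nor a matching lower bound was known.

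Our arguments draw on several earlier ideas. Signaling through a plant goes back to [10], [11]. Multiplicative observation noise is known to obstruct stabilization [12], and information-theoretic limits on adaptation appear in [13]. The memory threshold below is analogous to that for parity learning [14]. We also use growing probes and the rotation-invariance argument of [2], and the merging scheme of [15].

### A. Contributions

- We prove cost lower bounds for all controllers with $S$ memory states. Under multiplicative noise, the state must grow exponentially for a time of order $a^{n^2}/S$.
- We construct a memoryless controller with polynomial cost under additive noise. It writes a model into a growing signal and then cancels that signal without losing the model.
- We match the lower bound for every $S$. This determines the logarithm of the optimal cost, up to constants, in every fixed dimension.

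### B. Notation

Vector norms are Euclidean and matrix norms are spectral. We write $\mathcal B_a=\{A\in\mathbb R^{n\times n}:\|A\|\le a\}$, $e_i$ for the standard basis, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$. Constants in $O(\cdot)$ are absolute unless indicated otherwise. A ball of radius $r$ in a $k$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2r/\varepsilon)^k$.

## II. Problem Formulation

### A. Systems with Unknown Parameters

Consider
$$x_{t+1}=Ax_t+u_t+d_t,\qquad d_t=w_t+\sigma\|x_t\|v_t,\qquad x_0=0,\tag{1}$$
with $x_t,u_t\in\mathbb R^n$ and $0\le\sigma\le1$. An *$S$-state controller* is a sequence of Borel maps
$$(u_t,z_{t+1})=\pi_t(x_t,z_t),\qquad z_t\in\{1,\dots,S\},\qquad z_0=1.$$
The controllers of [1] have $S=1$, and we call them *memoryless*. As in [1], the clock is free.

### B. Assumptions

**Assumption 1 (Population).** The matrix $A$ is drawn once from a distribution $\mathcal D$ on $\mathcal B_a$, where $a>1$.

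**Assumption 2 (Disturbances).** The vectors $w_t$ are standard Gaussian and the $v_t$ are uniform on the unit ball. They are all independent of each other and of $A$.

The term $\sigma\|x_t\|v_t$ models an isotropic fluctuation of $A$ of norm at most $\sigma$. System (1) satisfies the assumptions of [1] with all growth exponents equal to one.

### C. Quadratic Cost and Objective

Define
$$J_T(\pi;A)=\mathbb E\Big[\sum_{t<T}(\|x_t\|^2+\|u_t\|^2)+\|x_T\|^2\,\Big|\,A\Big],\qquad C_T(\pi)=\mathbb E_{A\sim\mathcal D}J_T(\pi;A).$$
The quantity of interest is
$$\mathcal V=\sup_{\mathcal D}\ \sup_{T\ge1}\ \inf_{\pi}\ C_T(\pi)/T,$$
where $\pi$ ranges over $S$-state controllers. We have two objectives.

- **Objective 1 (limits):** bound the cost from below, even when $\mathcal D$ and $T$ are known (Section III).
- **Objective 2 (controllers):** bound it from above with controllers that depend on neither (Section IV).

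## III. Performance Limits

Put $\ell_t=\mathbb E\ln\max\{1,\|x_t\|\}$ and $H=\max_{t\le T}\ell_t$. Jensen's inequality gives
$$C_T(\pi)\ge e^{2H}-1.\tag{2}$$

**Theorem 1 (Lower bounds).** Let $T>n$, and let $\pi$ be an $S$-state controller with $C_T(\pi)<\infty$.

(i) If $\sigma>0$ and $A$ is uniform on $\mathcal B_a$, then
$$H\ge\min\Big\{\frac{T-n}{4},\ \frac NS-1\Big\},\qquad N:=\sigma^{2n}(e^{-10}\sigma a)^{n^2}.$$

For the next two parts, let $A=aO$ with $O$ Haar orthogonal. Put $\alpha=\min\{1,\ln a\}$ and $\kappa=\alpha(\ln a)/128$, and suppose $n\ge16/\alpha$.

(ii) If $\sigma\ge e^{-\kappa n/4}$, then
$$H\ge\min\Big\{\frac{\kappa(T-n)}4,\ \frac{e^{\kappa n^2/2}}{4nS}-1\Big\}.$$

(iii) If $S=1$, then for every $\sigma\in[0,1]$ and $1\le t\le T-n$,
$$\max_{t\le s\le t+n}\ell_s\ge\kappa n/2-1.$$

*Proof sketch.* Multiplicative noise destroys the fine digits of the state. On average over time, $(x_t,z_t)$ then holds only about $n\ln(1/\sigma)+\ln S+\ln H$ nats of information about $A$. A change of measure shows that preventing growth over the next $n$ steps requires order $n^2\ln a$ nats. Hence either the state keeps growing or $H$ is already very large. The complete proof is in Appendix A. □

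**Remark 1 (PAC–Bayes certificates).** The Gibbs cost in [1] is an average of values $C_T(\pi)$, so the resulting cost bounds hold for every library and every posterior. The moment constant of [1] satisfies $\sqrt{B_c}\ge C_T(\pi)$. For the population in (i), its exponential growth in $T$ is therefore unavoidable up to horizons of order $N$.

## IV. Controller Constructions

### A. Storing a Model in the State

Let $a\ge2$. The following lemma compresses a matrix whose columns arrive one at a time.

**Lemma 1.** There are a finite set $\mathcal M$ with $\ln|\mathcal M|=O(n^2\ln a)$, an element $\mu_0\in\mathcal M$, Borel maps $U_i:\mathcal M\times\mathbb R^n\to\mathcal M$, and a map $\widehat A:\mathcal M\to\mathcal B_{2a}$ with the following property. If $A\in\mathcal B_a$, $\|y_i-Ae_i\|\le1/(4an)$, and $\mu_i=U_i(\mu_{i-1},y_i)$ for $1\le i\le n$, then $\|\widehat A(\mu_n)-A\|\le1/a$.

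Set
$$\eta=\frac1{16a^2n},\qquad\delta=\frac\eta2|\mathcal M|^{-1/n}.$$
Let $\Lambda$ be the least power of two with $\Lambda\ge8a/\delta$. Let $m$ be the least integer with $m\ge n+1$ and $a^m\ge\Lambda^3$. Then $\Lambda=a^{O(n)}$ and $m=O(n)$.

By a volume comparison, the ball of radius $\eta$ contains points $\zeta(\mu)$, $\mu\in\mathcal M$, at mutual distances greater than $2\delta$. For $i\ge1$, define the codewords
$$c_i(\mu)=e_{\min\{i,n\}}+\zeta(\mu).$$
For $x\ne0$, let $s(x)\in2^{\mathbb Z}$ be determined by $\|x\|/s(x)\in[2/3,4/3)$. To *decode* $x$ at phase $i$, take $s=s(x)$ and the first $\mu$ minimizing $\|x/s-c_i(\mu)\|$. For $s\in2^{\mathbb Z}$,
$$\|x-sc_i(\mu)\|\le\delta s\quad\Longrightarrow\quad x\text{ decodes to }(s,\mu).\tag{3}$$

**Algorithm 1 (Memoryless adaptation).** The period is $P=n+2+(n+3)(m+1)$. At phase $i=t\bmod P$, apply $u=0$ if $x=0$. Otherwise decode $x$ to $(s,\mu)$, taking $\mu=\mu_0$ when $i=0$.

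1. *Identify* ($0\le i\le n+1$). If $i\ge2$, replace $\mu$ by $U_{i-1}\big(\mu,\Lambda(x/s-c_i(\mu))\big)$. Apply $u=\Lambda s\,c_{i+1}(\mu)$.
2. The remaining phases form $n+3$ rounds of $m+1$ steps. Write $c=c_n(\mu)$.
   - *Hold* (first $m$ steps): $u=-\widehat A(\mu)x+\Lambda sc$.
   - *Erase* (last step): $u=-\widehat A(\mu)x-\Lambda(x-sc)+\Lambda^{-m-1}sc$.

**Theorem 2 (Polynomial cost without memory).** There is an absolute constant $\gamma$ such that, for $a\ge2$ and $0\le\sigma\le a^{-\gamma n^2}$, Algorithm 1 satisfies
$$J_T(\pi;A)\le a^{\gamma n^2}T\qquad\text{for all }A\in\mathcal B_a,\ T\ge1.$$
Moreover $\|\pi_t(x)\|\le3\Lambda\|x\|$, so the controller is admissible in [1].

*Proof sketch.* The model error $B=A-\widehat A$ would corrupt a stored message of constant size, so the message is rewritten $\Lambda$ times larger at each step. During the hold steps, the state approaches $s(I-B/\Lambda)^{-1}c$. At that point $Bx=\Lambda(x-sc)$, so the controller can compute $Bx$ without knowing $B$. The erase step uses this identity to cancel the large signal and rewrite the message at a smaller scale. Appendix B gives the complete proof, including Lemma 1. □

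### B. Controllers for Multiplicative Noise

**Theorem 3 (Matching upper bounds).** Let $\sigma\le1/8$.

(i) A periodic memoryless controller satisfies, for all $A\in\mathcal B_a$ and all $T$,
$$J_T(\pi;A)\le36n(1+a^2)\exp\big(8(1+16a)^{n^2}\big)\,T.$$

(ii) For $a\ge2$ and every $S$, a periodic $S$-state controller satisfies, for all $A\in\mathcal B_a$ and all $T$,
$$J_T(\pi;A)\le\exp\big(O_n(\ln a+a^{n^2}/S)\big)\,T.$$

Part (i) is a quantitative discrete-time form of the shell idea of [9]. Part (ii) first uses the memory to locate $A$ in a smaller ball. Both are proved in Appendix C.

## V. The Optimal Cost

**Corollary 1.** (a) Fix $n$ and $\sigma$. Uniformly over $a\ge2$ and $S\ge1$,
$$\ln\mathcal V=\begin{cases}\Theta(\ln a),&\sigma=0,\\ \Theta(\ln a+a^{n^2}/S),&0<\sigma\le1/8.\end{cases}$$

(b) Fix $a>1$ and $S=1$, and let $n\to\infty$. If $\sigma=0$, then $e^{\Omega(n)}\le\mathcal V\le e^{O(n^2)}$. If $e^{-\kappa n/4}\le\sigma\le1/8$, then $\mathcal V=\exp(\exp(\Theta(n^2)))$.

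The implied constants depend only on the fixed quantities.

*Proof.* The upper bounds are Theorems 2 and 3, with $a$ replaced by $\max\{a,2\}$ where needed.

If $A=\pm aI$ with equal probabilities, then $(x_1,u_1)$ is independent of $A$, so $C_2(\pi)\ge(a^2+2)n$. Thus $\mathcal V\ge a$. Theorem 1(i) with $T=n+\lceil4N/S\rceil$, together with (2), gives $\ln\mathcal V\ge N/S-O_n(1)$. These two bounds prove (a).

For (b), use Theorem 1(iii) with $T=n+1$ and Theorem 1(ii) with $T=n+\lceil e^{\kappa n^2/2}\rceil$. □

For example, take a scalar plant with an unknown pole in $[-a,a]$. The best memoryless cost is polynomial in $a$ if the pole is exactly constant. It is $e^{\Theta(a)}$ if the pole fluctuates by any small fixed amount. In the latter case, $\log_2a-\log_2\ln a+O(1)$ bits of memory are necessary and sufficient to restore polynomial cost.

## VI. Conclusion and Future Work

A memoryless controller can adapt at polynomial cost by using the plant as storage, but small multiplicative noise defeats every such strategy. Two gaps remain as the dimension grows. For $\sigma=0$, we have not determined $\ln\mathcal V$ between the orders $n$ and $n^2$. The noise levels between $e^{-O(n^2)}$ and $e^{-\Omega(n)}$ are also unresolved. Our constructions use a known, invertible input matrix, so unknown actuation gains, as in the robot of [1], require further work.

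## Appendix A. Proof of Theorem 1

Put
$$\nu_t=\max\{1,\sigma\|x_t\|\},\quad\lambda=\ln(1/\sigma),\quad\Delta_t=\ell_t-\ell_{t-1},\quad\Psi=\ln\big(eS(1+nH)\big).$$
Then $\mathbb E\ln\nu_t\ge\max\{0,\ell_t-\lambda\}$. Let $\mathcal F_t$ be generated by $A,x_0,\dots,x_t$.

### A. Noise Estimates

Given $\mathcal F_t$, the density of $x_{t+1}$ is at most $1/(\omega_n\nu_t^n)$. For an $\mathcal F_t$-measurable subspace $E$ of codimension $k\ge1$,
$$\mathbb P\big(\operatorname{dist}(x_{t+1},E)\le r\nu_t\mid\mathcal F_t\big)\le(en/k)^{k/2}r^k.$$
To see both claims when $\nu_t=1$, condition on $v_t$ and use $(2\pi)^{-k/2}\le1/\omega_k$. When $\nu_t>1$, condition on $w_t$. A $k$-dimensional projection of $v_t$ has density at most $\omega_{n-k}/\omega_n$. The unit ball contains a product of balls of radii $\sqrt{k/n}$ and $\sqrt{1-k/n}$, which gives $\omega_k\omega_{n-k}/\omega_n\le(en/k)^{k/2}$.

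Integrating these bounds yields
$$\mathbb E\ln^+\frac{\nu_t}{\|x_{t+1}\|}\le\frac1n,\qquad
\mathbb E\ln\operatorname{dist}(x_{t+1},E)\ge\mathbb E\ln\nu_t-\frac12\ln\frac{en}k-\frac1k.\tag{4}$$
Together with $C_T(\pi)<\infty$, they also show that all logarithms below are integrable.

### B. Information in the State

For $\rho,\beta>0$, the function
$$g_{\rho,\beta}(x)=\frac{\beta\rho^\beta}{(n+\beta)\omega_n}\max\{\rho,\|x\|\}^{-n-\beta}$$
is a probability density. For $t\ge1$, let $\mathcal I_t$ be the mutual information between $A$ and $(x_t,z_t)$. The memory contributes at most $\ln S$. By data processing and the variational bound for mutual information,
$$\mathcal I_t\le\ln S+\mathbb E\ln\frac{p(x_t\mid\mathcal F_{t-1})}{g_{1,\beta}(x_t)}.$$
The Gaussian noise ensures $\ell_t>0$. Taking $\beta=1/\ell_t$ gives
$$\mathcal I_t\le n\ell_t-n\,\mathbb E\ln\nu_{t-1}+\ln\big(eS(1+n\ell_t)\big)\le n\Delta_t+n\lambda+\Psi.\tag{5}$$

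Fix $1\le t\le T-n$. Let $\mathbb Q$ be the law obtained by drawing $(x_t,z_t)$ from its true marginal, drawing $A\sim\mathcal D$ independently, and running the closed loop for $n$ steps. The transition kernels are unchanged, so the KL divergence of the true law from $\mathbb Q$ is $\mathcal I_t$. For a positive function $\Phi$ of these variables, the Donsker–Varadhan inequality gives
$$\mathbb E\ln\Phi\le\mathcal I_t+\ln\mathbb E_{\mathbb Q}\Phi.\tag{6}$$

### C. Proof of Part (i)

Let $V=\operatorname{vol}(\mathcal B_a)$. A standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$ [16, Theorem 5.32], so its norm is at most $4\sqrt n$ with probability at least $1/2$. Bounding its density by $(2\pi)^{-n^2/2}$ and using $\omega_n\le(2\pi e/n)^{n/2}$ gives
$$\ln V\ge n^2\ln a+n\ln\omega_n-3n^2.\tag{7}$$

Let $X=[x_t,\dots,x_{t+n-1}]$. Sums and products over $j$ in this subsection run from $0$ to $n-1$. Under $\mathbb Q$, given $(x_t,z_t)$, the density of $(x_{t+1},\dots,x_{t+n})$ is
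$$\frac1V\int_{\mathcal B_a}\prod_j\varphi_j(x_{t+j+1}-u_{t+j}-Ax_{t+j})\,dA\le\frac1{V|\det X|^n},$$
where $\varphi_j$ is the noise density at state $x_{t+j}$. Indeed, once the states are fixed, neither the inputs nor the $\varphi_j$ depend on $A$, and the substitution $A\mapsto AX$ has Jacobian $|\det X|^n$. Consequently
$$\Phi=V|\det X|^n\prod_jg_{\nu_{t+j},1}(x_{t+j+1})$$
satisfies $\mathbb E_{\mathbb Q}\Phi\le1$.

Write $|\det X|$ as the product of the distances of each column from the span of its predecessors. By (4) and $n^n/n!\le e^n$,
$$\mathbb E\ln|\det X|\ge\sum_j\ell_{t+j-1}-n\lambda-2n.$$
The first inequality in (4) also gives
$$-\mathbb E\ln g_{\nu_s,1}(x_{s+1})\le\ln\omega_n+3n+\lambda+(n+1)\ell_{s+1}-\ell_s.$$
Substituting these estimates, (5), and (7) into (6), we obtain
$$\ln N+2n^2-\Psi\le n\Delta_t+\sum_j\big[(n+1)\Delta_{t+j+1}+n\Delta_{t+j}\big].$$

The coefficients on the right are positive and total at most $4n^2$. Summed over $1\le t\le T-n$, each increment telescopes to at most $H$. Therefore
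$$(T-n)(\ln N+2n^2-\Psi)\le4n^2H.$$
If $\Psi\le\ln N+n^2$, then $H\ge(T-n)/4$. Otherwise $enS(1+H)\ge Ne^{n^2}$, so $1+H\ge N/S$.

### D. Proof of Parts (ii) and (iii)

Let $h=\lfloor\alpha n/8\rfloor\ge\alpha n/16$. Define
$$E_j=\operatorname{span}(x_t,\dots,x_{t+j-1}),\qquad D_j=\operatorname{dist}(x_{t+j},E_j),$$
so that $D_0=\|x_t\|$. Almost surely $D_j>0$ for $j\le h$. Let $f_j$ be the unit vector along the component of $x_{t+j}$ orthogonal to $E_j$.

Work under $\mathbb Q$. Reveal $(x_t,z_t)$ and all subsequent $w_s,v_s$, and then reveal $Of_0,Of_1,\dots$ in order. Just before $Of_j$ is revealed, $x_{t+j}$ is known, and $x_{t+j+1}$ equals $aD_jOf_j$ plus a known vector. By Haar invariance, $Of_j$ is then uniform on the unit sphere of $(OE_j)^\perp$, a space of dimension $n-j$.

For $j<h$, choose a known subspace of $(OE_j)^\perp\cap E_{j+1}^\perp$ of dimension $k=n-3j-2\ge n/2$. Let $y$ be the projection of $Of_j$ onto it. Then $D_{j+1}\ge aD_j\|y+b\|$ for a known vector $b$.

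The density of $y$ is proportional to $(1-\|y\|^2)^j$ on the unit ball, and $\|y\|^2\sim\operatorname{Beta}(k/2,j+1)$. Since this density is radially nonincreasing, a centered ball has the largest probability among balls of a given radius. Thus, conditionally,
$$\mathbb E\|y+b\|^{-n/4}\le\mathbb E\|y\|^{-n/4}=\prod_{i=0}^j\frac{k+2i}{k+2i-n/4}\le2^{j+1}.$$
Iterating, and using $h\le(n\ln a)/8$, gives
$$\mathbb E_{\mathbb Q}(D_0/D_h)^{n/4}\le\exp\big(h^2-\tfrac{hn}4\ln a\big)\le e^{-\kappa n^2}.$$

Under the true law, $\mathbb E\ln D_h\le\ell_{t+h}$, and $\mathbb E\ln D_0\ge\ell_t-1/n$ by (4). Hence (6) gives
$$\kappa n^2-\tfrac14\le\mathcal I_t+\tfrac n4(\ell_{t+h}-\ell_t).\tag{8}$$

For (ii), insert (5), use $\lambda\le\kappa n/4$, and sum over $t$:
$$(T-n)\big(\tfrac34\kappa n^2-\tfrac14-\Psi\big)\le(n+nh/4)H\le n^2H.$$
If $\Psi\le\kappa n^2/2-1/4$, then $H\ge\kappa(T-n)/4$. Otherwise $1+H\ge e^{\kappa n^2/2}/(4nS)$.

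For (iii), the first inequality in (5) gives $\mathcal I_t\le2n\ell_t+1$. Then (8) yields $2n\max\{\ell_t,\ell_{t+h}\}\ge\kappa n^2-5/4$. □

## Appendix B. Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

Let $h=\lceil\log_2n\rceil$ and pad $A$ with zero columns to width $2^h$. The last update $U_n$ also processes the padding. Arrange the columns in a binary tree whose blocks at depth $j$ have $2^{h-j}$ columns. For each depth, fix an $\varepsilon_j$-net of the spectral ball of radius $2a$ in $\mathbb R^{n\times2^{h-j}}$, where $\varepsilon_j=2^{-j}/(4a)$.

Round each arriving column to the nearest point of the depth-$h$ net. Whenever two sibling blocks are available, concatenate them and round to the net of their parent. Between updates, at most one block per depth is stored. Take $\mathcal M$ to be the product of the nets, $\mu_0$ arbitrary, and $\widehat A$ the depth-zero component. Then
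$$\ln|\mathcal M|\le2n^2\sum_{j\ge0}2^{-j}\ln(17a^22^j)=O(n^2\ln a).$$

We claim that a depth-$j$ block has error at most $3\varepsilon_j$ before rounding. It then lies in the ball of radius $2a$ and has error at most $4\varepsilon_j$ afterwards. The claim holds at depth $h$ by hypothesis. It passes to a parent because $\sqrt2\cdot4\varepsilon_{j+1}\le3\varepsilon_j$. The final error is at most $4\varepsilon_0=1/a$. □

### B. One Round

Index one period by $0,\dots,P$, allow an arbitrary initial state $x_0$, and put $W=\max_{t<P}\|d_t\|$. Since $s(x)\le\frac32\|x\|$, every step satisfies
$$\|u_t\|\le3\Lambda\|x_t\|,\qquad\|x_{t+1}\|\le4\Lambda\max\{\|x_t\|,W\}.\tag{9}$$
If $s=s(x_t)$, $W\le\frac43s$, and $\|B\|\le3a$, then
$$\|Bx_t+d_t\|\le8as\le\delta\Lambda s.\tag{10}$$
By (3), the state following an identify or hold step then decodes to the scale $\Lambda s$ and the message just written.

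Consider a round starting at time $\tau$ from any nonzero state that decodes to $(s,\mu)$, with $W\le\frac43s$. Put
$$B=A-\widehat A(\mu),\qquad c=c_n(\mu),\qquad\xi=(I-B/\Lambda)^{-1}c,\qquad r_j=x_{\tau+j}-\Lambda^js\xi.$$
Here $\|\xi\|\le1.1$, so $\|r_0\|\le3s$. By (10), $x_{\tau+j}$ decodes to $(\Lambda^js,\mu)$ for $j\le m$. Since $(B-\Lambda I)\xi=-\Lambda c$, we have the exact identities
$$r_{j+1}=Br_j+d_{\tau+j}\quad(j<m),\qquad
x_{\tau+m+1}=\frac s\Lambda c+(B-\Lambda I)r_m+d_{\tau+m}.\tag{11}$$

### C. Small Disturbances

Suppose $x_0\ne0$ and $W\le\Lambda^{-3}s_0$, where $s_0=s(x_0)$. By (10), the states $x_1,\dots,x_{n+2}$ decode correctly, with scales $s_i=\Lambda^is_0$. The vector passed to $U_i$ is $y_i=(Ax_i+d_i)/s_i$, and
$$\|y_i-Ae_i\|\le a(\eta+\delta)+1/\Lambda\le1/(4an).$$
Lemma 1 gives $\|B\|\le1/a$ at the start of the first round.

In a round with this message and scale $s\ge s_0$, (11) gives $\|r_m\|\le3a^{-m}s+2W\le5\Lambda^{-3}s$. Therefore
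$$\|x_{\tau+m+1}-(s/\Lambda)c\|\le11s/\Lambda^2\le\delta s/\Lambda.$$
The round thus preserves the message and divides the scale by $\Lambda$. The $n+3$ rounds take the scale from $\Lambda^{n+2}s_0$ to $s_0/\Lambda$, so $\|x_P\|\le\|x_0\|/2$.

### D. Arbitrary Disturbances

Let $G=(4\Lambda)^{m+1}$ and $g=11\Lambda(4a)^m$. By (9), if identification or a round starts at $x$, all its states have norm at most $G\max\{\|x\|,W\}$.

If a round starts with $\|x\|>W$, then (11) applies even when the message is wrong. Using $\|B\|\le3a$, induction gives $\|r_j\|\le3(4a)^js$, so the round ends with norm at most $g\|x\|$. Every round therefore ends with norm at most $\max\{g\|x\|,GW\}$. It follows that
$$\max_{t\le P}\|x_t\|\le\Gamma\max\{\|x_0\|,W\},\qquad\Gamma:=G^2g^{n+3}=a^{O(n^2)}.\tag{12}$$
When the small-disturbance hypothesis fails, $\|x_0\|\le\frac43\Lambda^3W$. So in all cases
$$\|x_P\|\le\tfrac12\|x_0\|+2\Lambda^3\Gamma W.$$

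Now let $\sigma\le1/(16\Lambda^3\Gamma^2)$ and $W_0=\max_{t<P}\|w_t\|$. By (12), $W\le W_0+\sigma\Gamma(\|x_0\|+W)$, so $W\le2W_0+2\sigma\Gamma\|x_0\|$. Hence
$$\|x_P\|\le\tfrac34\|x_0\|+4\Lambda^3\Gamma W_0.$$
Since $\mathbb EW_0^2\le nP$, Minkowski's inequality bounds the $L^2$ norm of the state at every period boundary by $16\Lambda^3\Gamma\sqrt{nP}$. Equations (12) and (9) then bound all second moments of states and inputs by $a^{O(n^2)}$. Taking $\gamma$ large enough proves Theorem 2. □

## Appendix C. Proof of Theorem 3

### A. Proof of Part (i)

For $b>0$, take a $1/8$-net of $\mathcal B_b$ with $L\le(1+16b)^{n^2}$ points. Join points at distance at most $1/4$. This graph is connected because $\mathcal B_b$ is connected. Traversing each edge of a spanning tree twice gives a closed curve of length at most $L/2$ through the net. Parametrize it as a $1/8$-Lipschitz map $K:\mathbb R\to\mathcal B_b$ of period $p=4L$. Apply
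$$u_t=-K(\ln\|x_t\|+t/2)\,x_t,\tag{13}$$
with $u_t=0$ at the origin.

For $A\in\mathcal B_b$, choose $\tau$ with $\|A-K(\tau)\|\le1/8$. Let $\rho_t$ be the least number of the form $e^{\tau+kp-t/2}$, $k\in\mathbb Z$, that is at least $\|x_t\|$. Set $\rho_t=0$ if $x_t=0$. Then $\|x_t\|\le\rho_t\le e^p\|x_t\|$. Writing $\|x_t\|=e^{-y}\rho_t$ with $y\ge0$, we get
$$\|x_{t+1}\|\le(\tfrac14+\tfrac y8)e^{-y}\rho_t+\|w_t\|\le\tfrac14\rho_t+\|w_t\|.$$
If $\|w_t\|\le\rho_t/4$, then $\|x_{t+1}\|\le e^{-1/2}\rho_t$, and hence $\rho_{t+1}\le e^{-1/2}\rho_t$. Otherwise $\rho_{t+1}\le2e^p\|w_t\|$. Thus
$$\|x_t\|\le e^{p-t/2}\|x_0\|+2e^p\sum_{j<t}e^{-(t-1-j)/2}\|w_j\|.\tag{14}$$
With $b=a$ and $x_0=0$, this gives $\mathbb E\|x_t\|^2\le36ne^{2p}$. Since $\|u_t\|\le a\|x_t\|$, part (i) follows.

### B. Proof of Part (ii)

Let $q=\lfloor S^{1/n^2}\rfloor$. The memory holds a matrix $K_0$ whose entries are midpoints of the $q$ equal subintervals of $[-a,a]$. Take $K$ and $p$ as above for $b=n(a/q+2)$, so that $p=O_n(1+a^{n^2}/S)$. In this subsection, $\Lambda$ is the least power of two with $\Lambda\ge8a^2$, and $F\ge1$ is chosen below. Each period has two stages.

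1. At phase $0$, put $s_0=s(\max\{\|x_0\|,F\}e_1)$. At phases $1\le i\le n+1$, put $s_i=s(x_i)$, with $s(0):=1$. Apply $u_i=\Lambda s_ie_{\min\{i+1,n\}}$. For $i\ge2$, round $\Lambda(x_i/s_i-e_{\min\{i,n\}})$ entrywise and store it as column $i-1$ of $K_0$.
2. For $\lceil2p+2(n+4)\ln\Lambda\rceil$ steps, apply the sum of $-K_0x$ and the input (13).

Let $P$ be the period, $W_0=\max_{t<P}\|w_t\|$, and $M=\max\{\|x_0\|,F\}$.

Suppose $W_0\le F$. In the first stage, induction gives $\|Ax_i+d_i\|\le3as_i$ and $s(x_{i+1})=\Lambda s_i$. The measured column $(Ax_i+d_i)/s_i$ differs from $Ae_i$ by at most
$$3a^2/\Lambda+1/6+4/(3\Lambda)\le1.$$
Each stored entry therefore has error at most $a/q+2$, so $A-K_0\in\mathcal B_b$. Also $\|x_{n+2}\|\le2\Lambda^{n+2}M$. Applying (14) to $A-K_0$ gives
$$\|x_P\|\le\tfrac12\|x_0\|+7e^pF,\qquad\max_{t\le P}\|x_t\|\le8e^p\Lambda^{n+2}M.$$

For arbitrary noise, both $\|u_t\|$ and $\|x_{t+1}\|$ are at most $D\max\{\|x_t\|,F,W_0\}$, where $2\le D=O_n(a^2)$. On the event $W_0>F$, all states in the period thus have norm at most $D^PW_0(1+\|x_0\|)$. Gaussian tails allow a choice $F=O_n(\sqrt{P\ln D})$ such that
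$$D^P\,\|W_0\mathbf 1_{\{W_0>F\}}\|_{L^2}\le1/4.$$
Since $W_0$ is independent of $x_0$, the two events together give
$$\|x_P\|_{L^2}\le\tfrac34\|x_0\|_{L^2}+8e^pF.$$
Iterating over periods and using the bounds within a period, all second moments of states and inputs are at most $\exp(O_n(p+\ln a))$. □
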